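# Information Theoretic Security at the Joint Entropy for Separately Encrypted Sources with Correlated Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correlated memoryless sources that are encrypted separately and decrypted separately. The keys are memoryless but arbitrarily correlated. An adversary stores a rate-limited description of a noisy observation of the keys before a public seed is drawn. The known sufficient condition for secrecy involves the sum of the source entropies. We give one that involves their joint entropy, using a cipher that sorts short plaintext blocks by short key blocks. At block length $n$ it leaks $o(n)$ nats whenever the entropy of each key exceeds the joint source entropy plus the rate of the adversary's information on the keys. The leakage tends to zero if the encoders share random bits at an arbitrarily small rate. The threshold is optimal for a reused key, and for uniform keys on a common alphabet with unknown correlation and side channel. We also find the exact threshold for two nested keys when the side channel observes only the weaker key or is not rate-limited.

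## I. Introduction

Santoso and Oohama [1] study two sources $X_1,X_2$ sent to two sinks under correlated keys $K_1,K_2$, while an adversary attacks the keys through a side channel. They allow the sources to be correlated. Yet their sufficient condition asks the keys to cover $H(X_1)+H(X_2)$, as if the sources were independent. There is an apparent reason. Each sink sees only its own ciphertext, so the redundancy between the sources cannot be compressed away.

We ask whether correlation between the plaintexts can nevertheless compensate for correlation between the keys. It can, and the cipher that does it is the classical columnar transposition, with columns and keyword letters of logarithmic length. For example, let $L$ memoryless keys each be uniform on $q$ letters, and let the adversary store $R_{\mathcal A}$ nats per letter before the public seed is drawn. If

$$H(X_1,\dots,X_L)+R_{\mathcal A}<\log q,$$

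then one cipher has vanishing leakage rate for every correlation among the keys and every memoryless side channel. No cipher has a better threshold. In contrast, affine ciphers for full-support sources need $\sum_iH(X_i)\le\log q$, even without a side channel.

## II. Problem Formulation

### A. Preliminaries

*Sources and keys:* Write $X=(X_1,\dots,X_L)$ and $K=(K_1,\dots,K_L)$, and let $Z$ be the side-channel output. All alphabets are finite. The sequence $X^n$ is i.i.d. with law $p_X$. The sequence $(K^n,Z^n)$ is i.i.d. with law $p_{KZ}$ and independent of $X^n$. The keys need not be uniform.

*Notation:* Logarithms are natural, $[m]=\{1,\dots,m\}$, $h$ is the binary entropy, and $a*b=a(1-b)+b(1-a)$. A sequence is *negligible* if, for every $c<1$, it is at most $\exp(-n^c)$ for all large $n$. Asymptotic bounds may depend on the distributions, but are uniform over the adversary's encoders.

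### B. Basic System Description

A cipher may use a *public seed* $\Sigma$, known to everyone. It may also use *sender coins* $S$, which are fair bits given to the source nodes only. The variables $\Sigma$, $S$ and $(X^n,K^n,Z^n)$ are independent. A cipher without $S$ is called *coin-free*.

1. *Encryption:* Source node $i$ publishes $C_i=\Phi_i(X_i^n,K_i^n,\Sigma,S)\in\mathcal C_i$.
2. *Decryption:* Sink node $i$ outputs $\widehat X_i^n=\Psi_i(C_i,K_i^n,\Sigma)$.

*Side-channel attacks:* The adversary stores $M=\varphi_{\mathcal A}(Z^n)$, where $\varphi_{\mathcal A}$ takes at most $e^{nR_{\mathcal A}}$ values and $R_{\mathcal A}\ge0$. It then sees $\Sigma$ and $C=(C_1,\dots,C_L)$. Thus $\varphi_{\mathcal A}$ may depend on the cipher but not on the seed. The random coding argument of [1] likewise averages over the code with $\varphi_{\mathcal A}$ held fixed.

*Reliability and security:* Set

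$$p_{\rm e}=\Pr[\widehat X_i^n\ne X_i^n\text{ for some }i],\qquad \Delta^{(n)}=\max_{\varphi_{\mathcal A}}I(X^n;C,M,\Sigma).$$

**Definition 1.** A sequence of ciphers has rates $(R_1,\dots,R_L)$ if $|\mathcal C_i|\le e^{nR_i}$ for all $i$ and all large $n$. The rates are *weakly achievable* if some such sequence has $p_{\rm e}\to0$ and $\Delta^{(n)}/n\to0$. They are *strongly achievable* if some such sequence has $p_{\rm e}\to0$ and $\Delta^{(n)}\to0$.

## III. Proposed Idea: Sorting as Privacy Amplifier

For later use we allow the source length $N$ to differ from the key length $n$, with $N/n\to\alpha\in(0,\infty)$. Rates are still normalized by $n$. The theorems concern $N=n$.

Fix $\rho>0$ and set

$$\ell=\lceil(\log n)/\rho\rceil,\qquad m=\lfloor n/\ell\rfloor,\qquad \ell'=\lfloor N/m\rfloor .$$

Then $(\log m)/\ell\to\rho$ and $\ell'/\ell\to\alpha$. The seed is a uniform permutation $\tau$ of $[n]$. For $j\in[m]$, define the key block

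$$W_{i,j}=\bigl(K_{i,\tau((j-1)\ell+1)},\dots,K_{i,\tau(j\ell)}\bigr).$$

Let $Y_{i,j}$ be the $j$-th consecutive block of $\ell'$ letters of $X_i^N$. Call $j$ *tied* at node $i$ if $W_{i,j}=W_{i,j'}$ for some $j'\ne j$.

*Description of the sorting cipher:*

1. Source node $i$ sorts the $m$ pairs $(W_{i,j},Y_{i,j})$ lexicographically. It concatenates their second entries into a string $D_i$.
2. It sends the index of $D_i$ among the strings of empirical entropy at most $R_i'$, where $H(X_i)<R_i'<R_i/\alpha$. If $D_i$ is not such a string, it sends a fixed index.
3. It also sends in the clear a supplement $J_i$, filled to a fixed length. This holds the last $N-m\ell'$ source letters and the blocks $Y_{i,j}$ of the first $\lfloor m/\ell\rfloor$ tied indices.
4. Sink node $i$ sorts its key blocks. It finds each untied plaintext block in $D_i$ at the rank of its key block, and reads the rest from $J_i$.

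The tuple $J=(J_1,\dots,J_L)$ ranges over a set $\mathcal J$ of size $e^{O(m)}=e^{o(n)}$.

Let $W_j=(W_{i,j})_{i\le L}\in\mathcal K^\ell$ and $Y_j=(Y_{i,j})_{i\le L}\in\mathcal X^{\ell'}$. The nodes may apply very different permutations, but every $D_i$ is a function of the single multiset

$$T=\{(W_j,Y_j):j\in[m]\}.$$

The blocks $W_j$ are i.i.d. however the keys are correlated. Hence the law of $T$ given $X^N$ depends only on the histogram of the $Y_j$. This histogram carries little information when there are far fewer than $m$ typical *joint* blocks, which is how the joint entropy enters. The main work is to control what $M$ adds.

## IV. Main Results

For a key or tuple of keys $K'$, define

$$\kappa(K')=\min\{H(K'|U):\ U\leftrightarrow Z\leftrightarrow K,\ I(U;Z)\le R_{\mathcal A}\},\qquad \Lambda=H(K)-\kappa(K).$$

It suffices to take $|\mathcal U|\le|\mathcal Z|+1$. The function $\kappa$ describes the boundary of the one-helper source coding region [2], [3]. The quantity $\Lambda$ is the largest $I(U;K)$ under the same constraints, so $\Lambda\le R_{\mathcal A}$.

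**Theorem 1.** Fix the key alphabets, $p_X$, rates $R_i>H(X_i)$, and numbers $\lambda\ge0$, $\rho>H(X)+\lambda$ and $\gamma>0$. There are two sequences of ciphers with these rates, depending only on these data, with the following properties. For every $p_{KZ}$ and $R_{\mathcal A}$ with $\Lambda\le\lambda$ and $\min_iH(K_i)>\rho$, both have $p_{\rm e}\to0$, and:

a) the first is the coin-free sorting cipher, and has $\Delta^{(n)}=o(n)$;

b) the second uses at most $\gamma n$ sender coins, and has $\Delta^{(n)}=O(n^{-1/8})$.

In particular, such ciphers exist whenever

$$H(X_1,\dots,X_L)+\Lambda<\min_iH(K_i).\tag{1}$$

Condition (1) is sharp in three settings.

**Theorem 2.** In each setting below, all rates $R_i>H(X_i)$ are strongly achievable if $H(X)<\kappa^*$. If $H(X)>\kappa^*$, no rates are weakly achievable, with any number of sender coins.

a) *Reused key.* Here $K_1=\dots=K_L$ and $\kappa^*=\kappa(K_1)$.

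b) *Unknown correlation and side channel.* Each key is uniform on $q$ letters, and one sequence of ciphers must work for each $p_{KZ}$ with these marginals. Here $\kappa^*=[\log q-R_{\mathcal A}]^+$.

c) *Common message.* Here $X_1=\dots=X_L$, $Z\leftrightarrow K_1\leftrightarrow K$ and $H(K_1)=\min_iH(K_i)$. Then $\kappa^*=\kappa(K_1)$.

In a) the cipher is coin-free. In b) and c), any positive rate of sender coins suffices, and none are needed for weak achievability.

Affine ciphers, including those of [1], cannot achieve this saving for full-support sources.

**Proposition 1.** Let the source and key alphabets be $\mathbb F_q$, let $K_1=\dots=K_L$, and let $p_X$ have full support. Suppose $C_i=X_i^nA_i+K_1^nB_i+b_i$, with coefficients depending only on $\Sigma$. If $p_{\rm e}\to0$ and $\Delta^{(n)}=o(n)$, then $\sum_iH(X_i)\le\log q$.

For nearly identical sources, $\sum_iH(X_i)$ is nearly $L$ times $H(X)$.

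We next treat a case in which one key may be too weak for (1). Define

$$\Gamma(t)=\min\{H(X_1)+I(\tilde U;X_2|X_1):\ \tilde U\leftrightarrow X_2\leftrightarrow X_1,\ H(X_2|\tilde U)\le t\},$$

where $|\tilde{\mathcal U}|\le|\mathcal X_2|+1$ suffices.

**Theorem 3.** Let $L=2$ and let $K_1$ be a function of $K_2$. Assume that $Z\leftrightarrow K_1\leftrightarrow K_2$ or that $R_{\mathcal A}\ge H(Z)$. If

$$\Gamma\bigl(H(K_2|K_1,Z)\bigr)<\kappa(K_1),$$

then all rates $R_i>H(X_i)$ are strongly achievable by coin-free ciphers. Under the reverse strict inequality, no rates are weakly achievable, with any number of sender coins.

The closest earlier cipher is that of Kang and Liu [4]. For one source, they show that a random table of permutations, with key rate above the entropy, hides essentially everything except the type. Applied componentwise, their cipher would give weak secrecy at the joint entropy for a perfectly shared key. That argument does not cover keys that differ. We use their table, at a small rate, to pass from weak to strong secrecy. Other related models have a joint encoder [5], a joint decoder [6], or a transmitter that holds all the keys [7].

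The main new tool is Lemma 4, an analogue of the leftover hash lemma for discarding the order of blocks. Its proof joins a sampling argument in the manner of Nisan and Zuckerman [8] with an estimate over the cycles of a random permutation. Shuffling is also a source of privacy in differential privacy [9], and the logarithmic block length is familiar from shuffling channels [10]. The link between bounded storage and one-helper coding is due to Watanabe and Oohama [11].

**Remark 1.** For $L=2$, the region of [1] contains some rate pair exactly when

$$H(X_i)<\kappa(K_i)\quad(i=1,2),\qquad H(X_1)+H(X_2)+\Lambda<H(K_1,K_2).\tag{2}$$

Condition (1) has more slack than the last inequality exactly when $I(X_1;X_2)>\max\{H(K_1|K_2),H(K_2|K_1)\}$. Neither (1) nor (2) implies the other. Our ciphers replace the one-time pad, whereas [1] post-processes it, and we do not obtain exponential decay of the leakage. We leave open the threshold for a general known $p_{KZ}$, and whether Theorem 1 b) holds without coins.

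**Example 1.** As in Example 1 of [1], let $K_1,K_2$ be uniform bits that differ with probability $\varepsilon_K$. Let $Z$ be $K_1$ observed through a binary symmetric channel with crossover probability $\varepsilon_{\mathcal A}$, and let $R_{\mathcal A}=\log2-h(\theta)$. By Mrs. Gerber's lemma [12], condition (2) requires

$$H(X_1)+H(X_2)<h(\varepsilon_K)+h(\varepsilon_{\mathcal A}*\theta).$$

Condition (1) reads $H(X_1,X_2)<h(\varepsilon_{\mathcal A}*\theta)$, for every $\varepsilon_K$.

**Example 2.** Let $X_1,X_2$ be uniform bits that differ with probability $s\in(0,1/2)$, and let $Z$ be constant. The same lemma gives

$$\Gamma(t)=\log2-t+h(s*h^{-1}(t)),\qquad 0\le t\le\log2 .$$

Take nested keys with $H(K_1)$ slightly above $\log2$ and $H(K_2|K_1)$ slightly above $h(s)$. Then $H(X_i)<H(K_i)$ for both $i$, and $H(X_1,X_2)<H(K_1,K_2)$. Secure transmission is still impossible, because $\Gamma(h(s))>\log2$.

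## V. Proofs of the Results

### A. Basic Lemmas

We use standard facts on types [12] and the bounded differences inequality, both for independent variables and for a uniform permutation [13].

**Lemma 1** ([2], [3]). Let $U\leftrightarrow Z\leftrightarrow K$ and $I(U;Z)\le R_{\mathcal A}$. There are encoders $\varphi_{\mathcal A}$ of rate at most $R_{\mathcal A}$ such that, for all functions $A,A'$ of $(K,Z)$,

$$H(A^n|A'^{\,n},M)\le nH(A|A',U)+o(n).$$

Here $M$ indexes a codeword that, with probability tending to one, is jointly typical with $(K^n,Z^n)$ outside $o(n)$ positions.

**Lemma 2.** For each $\beta>0$, both of the following events have exponentially small probability:

$$p(K^n|M)>e^{-n(\kappa(K)-\beta)},\qquad \frac{p(K^n|M)}{p(K^n)}>e^{n(\Lambda+\beta)}.$$

*Proof.* Oohama's exponential strong converse [14] states the following. If $0\le R<\kappa(K)$, a decoder given $M$ and a rate-$R$ encoding of $K^n$ recovers $K^n$ with probability at most $5e^{-nF}$. Here $F>0$ depends only on $R$, $R_{\mathcal A}$ and $p_{KZ}$.

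The first event is empty unless $\kappa(K)>\beta$. It places $K^n$ in a list determined by $M$, of size at most $e^{n(\kappa(K)-\beta)}$. Bin $K^n$ at random at rate $\kappa(K)-\beta/2$ and search the list. This succeeds with probability at least that of the event minus $2e^{-n\beta/2}$, which proves the first claim. The second follows from the first with $\beta/2$ and the Chernoff bound for $-\log p(K^n)$. ∎

**Lemma 3** (leftover hashing [15], in its usual truncated form). Suppose $\Pr[p(A|B)>e^{-\xi}]\le\varepsilon$. Let $f$ be an independent universal hash function with $e^{\zeta}$ values. Then $(f(A),f,B)$ is within total variation distance $\varepsilon+\frac12e^{(\zeta-\xi)/2}$ of the law in which $f(A)$ is replaced by an independent uniform variable.

### B. Upper Bounds on Reliability and Security

The following lemma is proved in the Appendix.

**Lemma 4.** Let $r>\Lambda$. Partition $[m]$ into classes so that at most $2m/\ell$ indices lie in classes of size less than $e^{\ell r}$. Let $T'$ list, for each class, the multiset of the $W_j$ with $j$ in that class. For every $\delta>0$,

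$$\Pr\bigl[p(T'|M,\tau)>e^{\delta n}p(T')\bigr]$$

is negligible, uniformly over such partitions.

We give the adversary the larger view $V=(\tau,M,T,J)$, which determines $C$. Let $\mathsf P(v|x)$ be the law of $V$ given $X^N=x$.

**Proposition 2.** Suppose that $\alpha H(X)+\Lambda<\rho<\min_iH(K_i)$ and $R_i>\alpha H(X_i)$. Then the sorting cipher has rates $(R_i)$ and negligible $p_{\rm e}$. For each $\varphi_{\mathcal A}$ there is a distribution $Q$ such that, for every $\delta>0$,

$$\Pr\bigl[\mathsf P(V|X^N)>e^{\delta n}Q(V)\bigr]\ \text{ is negligible.}\tag{3}$$

*Proof. Reliability.* The rates follow from the type bound and $|\mathcal J|=e^{o(n)}$. The string $D_i$ has the type of the first $m\ell'$ source letters, so step 2 fails with exponentially small probability.

Choose $\rho<\rho'<H(K_i)$. The probability that a given $j$ is tied at node $i$ is at most

$$\Pr[p(W_{i,j})>e^{-\ell\rho'}]+me^{-\ell\rho'}=e^{-\Omega(\ell)}.$$

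Changing one key block changes the number of tied indices by at most two. So this number exceeds $m/\ell$ with probability $\exp(-\Omega(m/\ell^2))$, which is negligible. There is no other cause of error.

*Security.* Choose $r>\Lambda$ and $r'>\alpha H(X)$ with $r+r'<\rho$. The set

$$\mathcal Y=\{y\in\mathcal X^{\ell'}:p(y)\ge e^{-\ell r'}\}$$

has at most $e^{\ell r'}$ elements and probability $1-e^{-\Omega(\ell)}$. Call $x\in\mathcal X^N$ *regular* if at most $m/\ell$ of its blocks lie outside $\mathcal Y$. By Hoeffding's inequality, $X^N$ is regular except with negligible probability. The set $\mathcal H$ of block histograms of regular sequences satisfies

$$|\mathcal H|\le(m+1)^{|\mathcal Y|}\bigl(|\mathcal X|^{\ell'}+1\bigr)^{m/\ell}=e^{O(m)}.$$

Recall that $p(t|x)$ depends only on the histogram of $x$. Let $Q_T$ be the average of these laws over $\mathcal H$. Let $Q$ be the product of $p_\tau$, $p_M$, $Q_T$ and the uniform law on $\mathcal J$. For regular $x$,

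$$\frac{\mathsf P(V|x)}{Q(V)}\le|\mathcal J|\,|\mathcal H|\,\frac{p(T|M,\tau,x)}{p(T|x)}.\tag{4}$$

Fix such an $x$, and put $j,j'$ in the same class when $y_j=y_{j'}$. Classes of size less than $e^{\ell r}$ contain at most $m/\ell+e^{\ell(r+r')}\le2m/\ell$ indices for large $n$. Given $x$, the multiset $T$ is equivalent to $T'$, and the law of $(K^n,M,\tau)$ is unchanged. Lemma 4 and (4) give (3). ∎

*Proof of Theorem 1 a).* Markov's inequality gives $\Pr[Q(V)>e^{\delta n}p(V)]\le e^{-\delta n}$. By (3), the variable $\log(\mathsf P(V|X^n)/p(V))$ is then at most $2\delta n$ except with negligible probability. It is always at most $-\log p(X^n)=O(n)$. Hence $I(X^n;V)\le2\delta n+o(1)$. The cipher does not depend on $\delta$, so $\Delta^{(n)}=o(n)$. ∎

### C. Random Coding Arguments

Theorem 1 b) is the case $N=n$ of the next proposition.

**Proposition 3.** Let $\rho>\alpha H(X)+\lambda$, $R_i>\alpha H(X_i)$ and $\gamma>0$. There are ciphers with rates $(R_i)$ and at most $\gamma n$ sender coins that have negligible $p_{\rm e}$ and leakage $O(n^{-1/8})$ whenever $\Lambda\le\lambda$ and $\min_iH(K_i)>\rho$.

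*Proof. Construction.* Let $\{a_0,\dots,a_d\}$ be the support of $p_X$, and let $w$ be the power of two in $[n^{3/4},2n^{3/4})$. Fix a large integer $b$ and set $N'=\lceil(N+dw)/b\rceil$. The coins consist of $E_1,\dots,E_d$, uniform on $\{0,\dots,w-1\}$, and a uniform $S'\in\{0,1\}^{N'}$. The seed consists of $\tau$ and a table $\Pi=(\pi_s)_{s\in\{0,1\}^{N'}}$ of independent uniform permutations of $[bN']$.

Append to $X^N$ exactly $E_k$ copies of $a_k$ for each $k\in[d]$, and then copies of $a_0$ up to length $bN'$. Call the result $X^+$. Cut $\pi_{S'}X^+$ into $N'$ groups of $b$ letters and attach the $t$-th bit of $S'$ to the $t$-th group. Call this sequence $\tilde X^{N'}$. Each node can form its own component, which includes all the attached bits.

The nodes encrypt $\tilde X^{N'}$ with the sorting cipher for the memoryless source $\tilde X=(X^b,\text{a fair bit})$. Each sink recovers $S'$ and undoes $\pi_{S'}$.

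The new length ratio is $\alpha/b$. The joint and marginal source entropies per key letter grow by $(\alpha/b)\log2$, and the number of coins is $N'+O(\log n)$. So for large $b$, chosen independently of $p_{KZ}$, Proposition 2 applies and there are at most $\gamma n$ coins.

Only $O(w)$ letters are appended, all from the support. The law of $X^+$ is therefore pointwise at most $e^{O(w)}p_X^{bN'}$. The permutation $\pi_{S'}$ is uniform and independent of $(X^+,S')$, so the law of $\tilde X^{N'}$ is at most $e^{O(w)}p_{\tilde X}^{N'}$. A factor $e^{O(w)}$ preserves negligibility. Thus $p_{\rm e}$ is negligible, and (3) holds for this input.

*Leakage.* Let $\Theta$ be the type of $X^+$. Since $\Pi$ is independent of $X^+$,

$$I(X^N;V,\Pi)\le I(X^N;\Theta)+I(X^+;V|\Theta,\Pi).\tag{5}$$

Let $N_k$ count the occurrences of $a_k$ in $X^N$. It lies within $n^{5/8}$ of its mean except with probability $\exp(-\Omega(n^{1/4}))$. Hence

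$$I(X^N;\Theta)\le\sum_{k=1}^d\bigl[H(N_k+E_k)-\log w\bigr]\le d\log\frac{w+2n^{5/8}+1}{w}+e^{-\Omega(n^{1/4})}=O(n^{-1/8}).$$

For the second term of (5), set $\Xi=\mathsf P(V|\tilde X^{N'})/p(V|\Theta)$. The standard soft covering argument [16] gives

$$I(X^+;V|\Theta,\Pi)\overset{\rm(a)}{\le}\mathrm E\log\frac{2^{-N'}\sum_s\mathsf P(V|\pi_sX^+,s)}{p(V|\Theta)}\overset{\rm(b)}{\le}\mathrm E\log\bigl(1+2^{-N'}\Xi\bigr).$$

Step (a) uses the nonnegativity of divergence. Step (b) is Jensen's inequality over the $\pi_s$ with $s\ne S'$, whose terms contribute at most $p(V|\Theta)$ to the mean of the numerator.

Given $\Theta$, the input $\tilde X^{N'}$ is uniform on a set of size $e^{O(n)}$. So $\Xi\le e^{O(n)}$ always. By (3) and $\Pr[Q(V)>e^{\delta n}p(V|\Theta)]\le e^{-\delta n}$, we have $\Xi\le e^{2\delta n}$ except with negligible probability. Taking $2\delta<(\alpha/b)\log2$ makes the second term of (5) negligible. ∎

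### D. Direct Parts of Theorems 2 and 3

*Theorem 2 b) and c).* For b), apply Theorem 1 with $\lambda=R_{\mathcal A}$ and $H(X)+R_{\mathcal A}<\rho<\log q$. In c), the Markov chain gives $I(U;K)=I(U;K_1)$. So $\Lambda=H(K_1)-\kappa(K_1)$, and (1) becomes $H(X)<\kappa(K_1)$.

*Theorem 2 a).* We allow any length ratio $\alpha$. Choose $\alpha H(X)<\kappa''<\kappa'<\kappa(K_1)$. By Lemmas 2 and 3, all nodes can hash $K_1^n$ to $\lfloor n\kappa'/\log2\rfloor$ bits. These are within an exponentially small distance $\varepsilon_n$ of being uniform and independent of $M$ and the hash function.

Use $\lfloor n\kappa''/\log2\rfloor$ of these bits as a common binary key, and the rest in place of the sender coins. For ideal bits, Proposition 3 applies with no side channel. Passing to the actual bits changes $p_{\rm e}$ by at most $\varepsilon_n$. It changes the leakage by $O(n\varepsilon_n+h(\varepsilon_n))$, by the continuity of conditional entropy [17]. The resulting cipher is coin-free.

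*Theorem 3.* Let $\tilde U$ attain $\Gamma(t)$ at $t=H(K_2|K_1,Z)$. All nodes know $K_1^n$. If $H(X_2|\tilde U)=0$, then $\Gamma(t)=H(X_1,X_2)$ and Theorem 2 a) applies. Otherwise, let $\tilde U$ also reveal $X_2$ with a small independent probability. We then have

$$I(\tilde U;X_2)+H(X_1|\tilde U)=H(X_1)+I(\tilde U;X_2|X_1)<\kappa(K_1),\qquad H(X_2|\tilde U)<t.$$

Apply Lemma 1 to $\tilde U\leftrightarrow X_2\leftrightarrow X_1$ at rate $I(\tilde U;X_2)$. For some large $b$ it gives a function $G$ of $X_2^b$ with

$$H(X_1^b,G)<b\,\kappa(K_1),\qquad H(X_2^b|G)<bt.$$

Group the source letters $b$ at a time, completing the last group with public letters drawn from $p_X$. Send the two sources $X_1^b$ and $G$ under the reused key $K_1$, with $\alpha=1/b$.

Node 2 also forms a Slepian–Wolf index of $X_2^n$ given the $G$-sequence, at a rate slightly above $H(X_2^b|G)/b$. It masks this index with a pad hashed from $K_2^n$. By Lemma 3 and the Chernoff bound, the pad is exponentially close to being uniform and independent of $(K_1^n,Z^n,\Sigma)$. As above, the masked index adds $o(1)$ leakage. The rate of node 2 can be made arbitrarily close to $[H(G)+H(X_2^b|G)]/b=H(X_2)$. ∎

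### E. Converse Parts

Throughout this subsection, $p_{\rm e}\to0$ and $\Delta^{(n)}=o(n)$.

*Theorem 2.* Let $\mathcal I\subseteq[L]$, and take $M$ from Lemma 1 with $U$ attaining $\kappa(K_{\mathcal I})$. By Fano's inequality,

$$nH(X_{\mathcal I})-o(n)\le I(X_{\mathcal I}^n;K_{\mathcal I}^n,C,M,\Sigma)\le\Delta^{(n)}+H(K_{\mathcal I}^n|M)\le n\kappa(K_{\mathcal I})+o(n).$$

Take $\mathcal I=[L]$ for a) and $\mathcal I=\{1\}$ for c). For b), apply a) to the law $K_1=\dots=K_L=Z$, for which $\kappa(K_1)=[\log q-R_{\mathcal A}]^+$. ∎

*Theorem 3.* There is an admissible $U$ with $H(K_1|U)=\kappa(K_1)$ and $H(K_2|K_1,U)=H(K_2|K_1,Z)$. Under the Markov assumption, any $U$ attaining $\kappa(K_1)$ works. If $R_{\mathcal A}\ge H(Z)$, take $U=Z$.

Take $M$ from Lemma 1 and set $U^*=(K_1^n,C_2,M,\Sigma)$. This is a function of $X_2^n$ and variables independent of the sources, so $U^*\leftrightarrow X_2^n\leftrightarrow X_1^n$. We have

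$$\begin{aligned}
H(K_1^n|M)&\ge I(X^n;K_1^n|C,M,\Sigma)\\
&\overset{\rm(a)}{\ge}I(X^n;C_1,U^*)-o(n)\\
&\overset{\rm(b)}{\ge}nH(X_1)+I(X_2^n;U^*|X_1^n)-o(n),\\
H(K_2^n|K_1^n,M)&\ge I(X_2^n;K_2^n|U^*)\overset{\rm(c)}{\ge}H(X_2^n|U^*)-o(n).
\end{aligned}$$

Step (a) uses secrecy. Steps (b) and (c) use Fano's inequality at sinks 1 and 2, respectively.

Set $\tilde U_t=(U^*,X_2^{t-1})$. Then $\tilde U_t\leftrightarrow X_{2,t}\leftrightarrow X_{1,t}$, and the chain rule gives

$$H(X_2^n|U^*)=\sum_tH(X_{2,t}|\tilde U_t),\qquad I(X_2^n;U^*|X_1^n)\ge\sum_tI(X_{2,t};\tilde U_t|X_{1,t}).$$

Include a uniform time index in the auxiliary variable, bound its alphabet by the support lemma [12], and pass to a convergent subsequence. This gives $\Gamma(H(K_2|K_1,Z))\le\kappa(K_1)$. ∎

*Proposition 1.* Fix the seed, and regard $X^n$ as a row vector of length $Ln$. Let $A=\mathrm{diag}(A_1,\dots,A_L)$ and $B=[B_1\cdots B_L]$. Let the columns of $P$ span the right kernel of $B$. Then $CP$ reveals $X^nAP$, and $\operatorname{rank}(AP)\ge\sum_i\operatorname{rank}A_i-n$.

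By full support, each coordinate of $X^n$ has entropy at least some $c>0$ given all the others. Choose $\operatorname{rank}(AP)$ independent rows of $AP$. Given the remaining coordinates, $X^nAP$ determines the chosen ones, so $H(X^nAP)\ge c\operatorname{rank}(AP)$.

Averaging over the seed gives $\sum_i\mathrm E\operatorname{rank}A_i\le n+\Delta^{(n)}/c$. Fano's inequality gives $(\log q)\,\mathrm E\operatorname{rank}A_i\ge nH(X_i)-o(n)$. The claim follows. ∎

## Appendix

### A. Proof of Lemma 4

Delete the letters of $\mathcal K$ that have probability zero, and put $\eta=\delta/6$. Let $B_j=\tau(\{(j-1)\ell+1,\dots,j\ell\})$ and $B=(B_1,\dots,B_m)$. For $A\subseteq[m]$, let $B_A=\bigcup_{j\in A}B_j$.

*Step 1: The seed spreads the adversary's information evenly.* For a value $a$ of $M$ and a key sequence $k$, define

$$g_t=\log\left(\frac{p(k_t|k^{t-1},a)}{p(k_t)}+\eta\right),\qquad t\in[n].$$

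Conditional laws after histories of probability zero are chosen arbitrarily. The $g_t$ are bounded in absolute value by a constant depending only on $p_K$ and $\eta$. For each $a$,

$$\mathrm E\left[e^{\sum_tg_t}\frac{p(K^n)}{p(K^n|a)}\,\Big|\,M=a\right]\le\sum_k\prod_t\bigl(p(k_t|k^{t-1},a)+\eta\,p(k_t)\bigr)=(1+\eta)^n.$$

By Markov's inequality and Lemma 2, $\sum_tg_t\le n(r+2\eta)$ except with exponentially small probability. Fix $(a,k)$ satisfying this bound and consider

$$F=\sum_{j=1}^m\Bigl[\sum_{t\in B_j}g_t-\ell r\Bigr]^+ .$$

Each inner sum is a sample of size $\ell$ without replacement. Its mean is at most $\ell(r+2\eta)$ and its variance is $O(\ell)$. Hence $\mathrm E_\tau F\le2\eta n+O(m\sqrt\ell)$. Swapping two values of $\tau$ changes $F$ by $O(1)$. By bounded differences, the event $\mathcal E=\{F\le3\eta n\}$ therefore fails with exponentially small overall probability. Note that $\mathcal E$ depends only on $(K^n,M,B)$.

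On $\mathcal E$, for every $A\subseteq[m]$,

$$p(k|a)\le e^{|A|\ell r+3\eta n}\prod_{t\in B_A}p(k_t)\prod_{t\notin B_A}p(k_t|k^{t-1},a).$$

Summing over the coordinates outside $B_A$, from last to first, gives

$$\Pr[K_{B_A}=k_{B_A},\ \mathcal E\mid M=a,B]\le e^{|A|\ell r+3\eta n}\,p(k_{B_A}).\tag{6}$$

*Step 2: The likelihood ratio is an average over a group.* Fix $a$ and $B$. Let $\mathbf K_j\in\mathcal K^\ell$ be the key restricted to $B_j$, read in increasing order, and let $\mathbf K=(\mathbf K_1,\dots,\mathbf K_m)$. Then $W_j=\theta_j\mathbf K_j$, where the $\theta_j$ are independent uniform permutations of $\ell$ places, independent of $(K^n,M,B)$. Define

$$\mu(\mathbf k)=\Pr[\mathbf K=\mathbf k,\ \mathcal E\mid a,B],\qquad \tilde p(t|a,\tau)=\Pr[T'=t,\ \mathcal E\mid a,\tau].$$

Let $\sigma$ be uniform on the permutations of $[m]$ that preserve each class. For fixed $\mathbf k$, set

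$$\mathbf K'_j=\theta_j^{-1}\theta_{\sigma(j)}\mathbf k_{\sigma(j)}.$$

Given $\theta$, the tuple $\mathbf K'$ is uniform on the tuples that give the same value of $T'$ as $\mathbf k$. These all have the same i.i.d. probability. So, when $\mathbf K=\mathbf k$,

$$\frac{\tilde p(T'|a,\tau)}{p(T')}=\mathrm E_\sigma\frac{\mu(\mathbf K')}{p(\mathbf K')}.\tag{7}$$

*Step 3: Each cycle costs a factor $e^{\ell r}$.* Let $\mathcal T(v)$ be the type class of $v\in\mathcal K^\ell$, and set $\omega(\mathbf k)=\prod_jp(\mathcal T(\mathbf k_j))$. Let $u(v'|v)$ be the reciprocal of the number of $v''$ for which $(v,v'')$ has the joint type of $(v,v')$. Counting joint types gives

$$\sum_{v'}u(v'|v)\le(\ell+1)^{|\mathcal K|^2}.\tag{8}$$

Fix $\sigma$, and let $A$ contain one index from each of its cycles. We claim that

$$\Pr_\theta[\mathbf K'=\mathbf k']\le\frac1{\omega(\mathbf k)}\prod_{j\in A}u(\mathbf k'_j|\mathbf k_j)\prod_{j\notin A}p(\mathbf k'_j).\tag{9}$$

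The event says that $\theta_j\mathbf k'_j=\theta_{\sigma(j)}\mathbf k_{\sigma(j)}$ for every $j$. Different cycles involve independent $\theta_j$. Consider one cycle $j_1\mapsto j_2\mapsto\dots\mapsto j_c\mapsto j_1$ with $j_1\in A$. Expose first the word $\theta_{j_1}\mathbf k_{j_1}$, and then the permutations $\theta_{j_c},\theta_{j_{c-1}},\dots,\theta_{j_2}$ in this order.

Each of these permutations $\theta_j$ must send $\mathbf k'_j$ to a word already exposed. The conditional probability of this is either zero or

$$\frac1{|\mathcal T(\mathbf k_{\sigma(j)})|}=\frac{p(\mathbf k'_j)}{p(\mathcal T(\mathbf k_{\sigma(j)}))}.$$

After these exposures, $\theta_{j_1}\mathbf k'_{j_1}$ is still uniform on its conditional type class given $\theta_{j_1}\mathbf k_{j_1}$. It takes the required value with probability at most $u(\mathbf k'_{j_1}|\mathbf k_{j_1})$. This also covers $c=1$. Multiplying over the cycles and inserting the missing factors $1/p(\mathcal T(\mathbf k_j))\ge1$ proves (9).

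Let $\mu_A$ be the marginal of $\mu$ on the blocks in $A$, and let $\operatorname{cyc}(\sigma)=|A|$. Then

$$\begin{aligned}
\omega(\mathbf k)\,\mathrm E_\theta\frac{\mu(\mathbf K')}{p(\mathbf K')}
&\overset{\rm(a)}{\le}\sum_{\mathbf k'_A}\frac{\mu_A(\mathbf k'_A)}{p(\mathbf k'_A)}\prod_{j\in A}u(\mathbf k'_j|\mathbf k_j)\\
&\overset{\rm(b)}{\le}e^{\ell r\operatorname{cyc}(\sigma)+3\eta n}(\ell+1)^{|\mathcal K|^2m}.
\end{aligned}\tag{10}$$

Step (a) uses (9) and sums out the blocks outside $A$. Step (b) uses (6) and (8).

*Step 4: Averaging over $\sigma$.* Put $z=e^{\ell r}\ge1$. A uniform permutation of $\nu$ points satisfies

$$\mathrm E\,z^{\operatorname{cyc}}=\frac{z(z+1)\cdots(z+\nu-1)}{\nu!}.$$

This is at most $(2e)^\nu$ when $\nu\ge z$, and at most $z^\nu$ in every case. The classes are permuted independently, and the small classes contain at most $2m/\ell$ indices. Thus $\mathrm E_\sigma z^{\operatorname{cyc}(\sigma)}\le(2e)^me^{2mr}$.

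Since $m\log(\ell+1)=o(n)$, relations (7) and (10) give

$$\mathrm E\left[\omega(\mathbf K)\frac{\tilde p(T'|M,\tau)}{p(T')}\right]\le e^{3\eta n+o(n)}.$$

Without conditioning on $M$, the blocks $\mathbf K_j$ are i.i.d. Counting types then gives $\mathrm E[1/\omega(\mathbf K)]\le(\ell+1)^{|\mathcal K|m}=e^{o(n)}$. Two applications of Markov's inequality show that $\tilde p(T'|M,\tau)\le e^{5\eta n}p(T')$ except with probability $e^{-\eta n+o(n)}$.

Finally, $p>2\tilde p$ implies $p\le2(p-\tilde p)$, so

$$\Pr\bigl[p(T'|M,\tau)>2\tilde p(T'|M,\tau)\bigr]\le2\Pr[\mathcal E^{\rm c}].$$

For large $n$ we have $2e^{5\eta n}\le e^{\delta n}$. None of the bounds depends on $\varphi_{\mathcal A}$ or on the partition, so the lemma follows. ∎
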